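# A SHORT CONVERGENCE PROOF FOR AN INERTIAL SCHEME FOR EQUILIBRIUM AND FIXED POINT PROBLEMS, WITH A CORRECTED CONDITION ON THE INERTIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mewomo, Godwin, and Alakoya stated a strong convergence theorem for an inertial Halpern subgradient extragradient method in $p$-uniformly convex and uniformly smooth Banach spaces. Their proof uses a limit relation for the inertial term that does not follow from their hypotheses, and we show by a two-dimensional example that the theorem is false as printed. We give a short, self-contained proof of the theorem under that relation. The same proof works without the relation whenever an explicit scalar sequence tends to zero, in particular whenever the Halpern parameters are nonincreasing. The bifunction is taken to be defined on the whole space, as the algorithm requires. The proof treats every step of the algorithm as a minimization and applies one inequality to all of them.

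**Keywords.** Bregman distance; Equilibrium problem; Halpern iteration; Inertial method.

**2020 Mathematics Subject Classification.** 47J25, 65K15, 90C33.

## 1. INTRODUCTION

Given a bifunction $f$ and a nonempty closed convex subset $C$ of a real Banach space $E$, the equilibrium problem asks for a point $x^*\in C$ with
$$f(x^*,z)\ge 0,\quad \forall\, z\in C. \tag{1.1}$$
We write $EP(f)$ for its solution set. We are interested in solutions that are also fixed points of finitely many mappings.

Quoc, Muu, and Nguyen [18] adapted the extragradient method of Korpelevich [12] to (1.1). Hieu [9] moved its second minimization to a half-space and obtained strong convergence in Hilbert spaces through Halpern's iteration [7]. Self-adaptive step sizes appear in [10, 20], and Bregman versions in [6, 17].

In [14], Mewomo, Godwin, and Alakoya combined these devices with an inertial step. Their main result, [14, Theorem 4.1], asserts that the iterates of Algorithm 3.1 below converge strongly to the Bregman projection of the anchor $u$ onto the common solution set. With $J$ the duality mapping, $\theta_n$ the inertial parameter, and $\gamma_n$ the Halpern parameter, their proof relies on the implication
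$$\frac{\theta_n}{\gamma_n}\|x_n-x_{n-1}\|\to0\quad\Longrightarrow\quad\frac{\theta_n}{\gamma_n}\|Jx_n-Jx_{n-1}\|\to0, \tag{1.2}$$
asserted in [14, Remark 3.3]. This is valid when $J$ is Lipschitz on bounded sets, but not in general. In fact, **the theorem as printed is false** (Example 5.1), so some correction is unavoidable.

The closest general argument that we know is that of Aoyama, Kimura, and Kohsaka [1], who studied
$$x_{n+1}=\Pi_CJ^{-1}\big(\gamma_nJu+(1-\gamma_n)JS_nx_n\big)$$
for a strongly relatively nonexpansive sequence $\{S_n\}$, with $p=2$ and no inertia; see also [16]. The proofs in [1] and [14] rest on the same four tools:

- a subgradient inequality in $E^*$ for the Halpern step;
- a uniform convexity estimate in $E^*$ for averages of mappings;
- the variational characterization of the projection;
- a lemma on nonmonotone real sequences, from [13] or [11].

In this paper, we give a proof that needs none of these. Each of the five points computed in one iteration minimizes a function of the form $\frac1p\|\cdot\|^p+\text{(convex)}$, so a single inequality governs all five. In the Halpern step, this inequality produces the difference between the Bregman distances of $x^*$ and of $x_{n+1}$ to the anchor. That difference is controlled directly by the minimality of the projection $x^*$.

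We obtain the conclusion of [14, Theorem 4.1] under either of two conditions. The first is the right-hand side of (1.2), so our result covers every case in which the argument of [14] applies. The second is the decay of a scalar sequence. It shows that the theorem holds for the unmodified algorithm, in every space considered in [14], if $\{\gamma_n\}$ is nonincreasing or $\sup_n\theta_n<1$. Throughout, the assumptions on $f$ are read in the form in which the proofs of [14] use them (Remark 2.1).

Several ingredients are known. Lemma 2.2 is the three-point inequality of Chen and Teboulle [4], and the description of dual averages as minimizers can be found in [15]. Lemma 4.1 is the usual extragradient estimate [6, 9, 10, 18, 20]. Examining only subsequences along which a residual vanishes is an idea used in [2, 8]. Comparing values of an outer objective is familiar from hierarchical minimization [3], and our last step is a two-term variant of Xu's lemma [19]. Our contributions are the uniform treatment of the five steps, the scalar condition, and the counterexample.

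Section 2 proves two elementary lemmas, and Section 3 states the algorithm. Section 4 contains the convergence proof, Section 5 the counterexample, and Section 6 a summary.

## 2. PRELIMINARIES

Let $E$ be uniformly convex and uniformly smooth, and let $p,q>1$ satisfy $\frac1p+\frac1q=1$. This includes the $p$-uniformly convex, uniformly smooth spaces of [14]. Weak convergence is written $\rightharpoonup$.

We use the following textbook facts; see, e.g., [5]. The space $E$ is reflexive. The function $g=\frac1p\|\cdot\|^p$ is strictly convex and differentiable. Its derivative $J:E\to E^*$ is a bijection, is uniformly continuous on bounded sets, and satisfies $\langle Jx,x\rangle=\|x\|^p$ and $\|Jx\|=\|x\|^{p-1}$.

The Bregman distance is
$$\Delta(x,y)=g(x)-g(y)-\langle Jy,x-y\rangle\ge0 .$$
It is convex and continuous in $x$, and hence weakly lower semicontinuous in $x$. Expanding the definition gives
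$$\Delta(z,y)-\Delta(z,x)=\langle Jy-Jx,y-z\rangle-\Delta(y,x)\le\|Jy-Jx\|\,\|y-z\|. \tag{2.1}$$

The Bregman projection $\Pi_\Omega u$ is the minimizer of $\Delta(\cdot,u)$ on a set $\Omega$, when it exists and is unique. The proof in [14] describes it as the point $x^*\in\Omega$ with $\langle Ju-Jx^*,z-x^*\rangle\le0$ for all $z\in\Omega$. By the identity in (2.1), such a point is a minimizer.

A mapping $D:E\to E$ with nonempty fixed point set $F(D)$ is *Bregman quasi-nonexpansive* if $\Delta(z,Dx)\le\Delta(z,x)$ for all $z\in F(D)$ and $x\in E$. We call $I-D$ *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Dx_n\to0$ imply $x\in F(D)$.

**Assumption 2.1.** The bifunction $f:E\times E\to\mathbb R$ has the following properties.

(A1) For $x,y\in C$, $f(x,y)\ge0$ implies $f(y,x)\le0$.

(A2) There are $c_1,c_2>0$ such that, for all $x,y,z\in E$,
$$f(x,z)-f(x,y)-f(y,z)\le c_1\Delta(y,x)+c_2\Delta(z,y).$$

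(A3) $f(x,\cdot)$ is convex and lower semicontinuous for each $x\in E$.

(A4) $f(\cdot,z)$ is weakly sequentially upper semicontinuous on $C$ for each $z\in C$.

**Remark 2.1.** In [14], $f$ is declared on $C\times C$. However, the algorithm evaluates $f$ at points that may lie outside $C$, and the proofs apply (A2) and (A3) there. We therefore state these two conditions on $E$. The last term of (A2) is displayed in [14] with its arguments reversed. We use the order and the distance that [14, Lemma 4.1] needs for the step size rule. Our (A4) is weaker than the joint weak continuity assumed there.

**Lemma 2.1.** *Suppose that one of the sequences $\{x_n\},\{y_n\}\subset E$ is bounded.*

(i) *If $\{\Delta(x_n,y_n)\}$ is bounded, then both sequences are bounded.*

(ii) *If $\Delta(x_n,y_n)\to0$, then $\|x_n-y_n\|\to0$.*

*Proof.* Part (i) follows from $\Delta(x,y)\ge\frac1p\|x\|^p-\|x\|\|y\|^{p-1}+\frac1q\|y\|^p$.

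For (ii), the inequality $\Delta(\frac{x+y}2,y)\ge0$ can be rewritten as
$$g(x)+g(y)-2g\big(\tfrac{x+y}2\big)\le\Delta(x,y).$$
By (i), every subsequence has a further one along which $\|x_n\|$, $\|y_n\|$, and $\|\frac{x_n+y_n}2\|$ converge, say to $\alpha$, $\beta$, and $\nu$. Then $\frac{\alpha^p+\beta^p}2\le\nu^p\le(\frac{\alpha+\beta}2)^p$, which forces $\alpha=\beta=\nu$. Uniform convexity gives $\|x_n-y_n\|\to0$ along that subsequence, and (ii) follows. □

**Lemma 2.2.** *Let $y$ minimize $\Phi:K\to\mathbb R$ on a convex set $K\subset E$, and let $\Phi-g$ be convex. Then*
$$\Delta(z,y)\le\Phi(z)-\Phi(y),\quad\forall\, z\in K. \tag{2.2}$$
*In particular, if $Jy=\sum_i\lambda_iJy_i$ is a finite convex combination, then*
$$\Delta(z,y)\le\sum_i\lambda_i\big(\Delta(z,y_i)-\Delta(y,y_i)\big),\quad\forall\, z\in E. \tag{2.3}$$

*Proof.* Put $\psi=\Phi-g$ and $y_t=y+t(z-y)$ for $0<t\le1$. Then
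$$0\le\frac{\Phi(y_t)-\Phi(y)}t\le\psi(z)-\psi(y)+\frac{g(y_t)-g(y)}t .$$
As $t\to0$, the right-hand side tends to $\Phi(z)-\Phi(y)-\Delta(z,y)$. This proves (2.2).

For (2.3), take $\Phi=\sum_i\lambda_i\Delta(\cdot,y_i)$. Then $\Phi-g$ is affine and $\Phi'(y)=Jy-\sum_i\lambda_iJy_i=0$, so $y$ minimizes $\Phi$ on $E$. □

## 3. THE ALGORITHM

We recall the method of [14] and its standing hypotheses.

**Assumption 3.1.** The space $E$ is as in Section 2, the set $C\subset E$ is nonempty, closed, and convex, and $f$ satisfies Assumption 2.1. The mappings $D_1,\dots,D_m:E\to E$ are Bregman quasi-nonexpansive, each $I-D_j$ is demiclosed at zero, and
$$\Omega:=EP(f)\cap\bigcap_{j=1}^mF(D_j)\ne\emptyset .$$
The parameters $\gamma_n,\varepsilon_n,\eta_{n,j}\in(0,1)$ satisfy:

(C1) $\gamma_n\to0$ and $\sum_n\gamma_n=\infty$;

(C2) $\varepsilon_n/\gamma_n\to0$;

(C3) $\sum_{j=0}^m\eta_{n,j}=1$, and $\liminf_n\eta_{n,0}\eta_{n,j}>0$ for $1\le j\le m$.

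We put $D_0=I$. Below, $N_C$ is the normal cone of $C$, and $\partial_2f$ is the subdifferential of $f$ in its second variable.

**Algorithm 3.1** ([14]). Fix $x_0,x_1,u\in E$, $\rho_1>0$, $\mu\in(0,1)$, and $\theta\ge3$. For $n=1,2,\dots$, perform the following steps.

**Step 1.** Pick $\theta_n$ with
$$0\le\theta_n\le\frac{n-1}{n+\theta-1},\qquad\theta_n\|x_n-x_{n-1}\|\le\varepsilon_n, \tag{3.1}$$
and define $w_n$ by $Jw_n=(1-\theta_n)Jx_n+\theta_nJx_{n-1}$.

**Step 2.** Let
$$u_n=\arg\min_{z\in C}\{\rho_nf(w_n,z)+\Delta(z,w_n)\}.$$
If $u_n=w_n$, put $v_n=u_n$ and skip Step 3.

**Step 3.** Take $\varphi_n\in\partial_2f(w_n,u_n)$ with $\xi_n:=Jw_n-\rho_n\varphi_n-Ju_n\in N_C(u_n)$. Let
$$\zeta_n=\{z\in E:\langle\xi_n,z-u_n\rangle\le0\},\qquad v_n=\arg\min_{z\in\zeta_n}\{\rho_nf(u_n,z)+\Delta(z,w_n)\}.$$

**Step 4.** Define $z_n$ by $Jz_n=\sum_{j=0}^m\eta_{n,j}JD_jv_n$.

**Step 5.** Define $x_{n+1}$ by $Jx_{n+1}=\gamma_nJu+(1-\gamma_n)Jz_n$. With
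$$d_n=\Delta(u_n,w_n)+\Delta(v_n,u_n),\qquad B_n=f(w_n,v_n)-f(w_n,u_n)-f(u_n,v_n),$$
put $\rho_{n+1}=\min\{\rho_n,\mu d_n/B_n\}$ if $B_n>0$, and $\rho_{n+1}=\rho_n$ otherwise.

**Remark 3.1.** By (A3), the objectives in Steps 2 and 3 are continuous, strictly convex, and coercive. Hence $u_n$ and $v_n$ exist and are unique, and the subdifferential sum rule supplies $\varphi_n$.

## 4. CONVERGENCE ANALYSIS

We begin with one estimate for Steps 2 and 3.

**Lemma 4.1.** *Under Assumption 3.1, $\inf_n\rho_n>0$. Moreover, there is $\sigma>0$ such that, for all large $n$,*
$$\Delta(z,v_n)\le\Delta(z,w_n)-\sigma d_n+\rho_nf(u_n,z),\quad\forall\, z\in C. \tag{4.1}$$

*Proof.* By (A2), $B_n\le c\,d_n$ with $c=\max\{c_1,c_2\}$. Thus $\rho_n\ge\rho_{n+1}\ge\min\{\rho_n,\mu/c\}$, and $\{\rho_n\}$ has a positive limit. Step 5 also gives $\rho_{n+1}B_n\le\mu d_n$.

We have $C\subset\zeta_n$ because $\xi_n\in N_C(u_n)$. Since $-\xi_n$ is a subgradient at $u_n$ of the objective of Step 2, the point $u_n$ minimizes that objective on all of $\zeta_n$. (If Step 3 is skipped, the two objectives coincide, and we take $\zeta_n=C$.) Two applications of (2.2) on $\zeta_n$ give, for $z\in C$,
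$$\begin{aligned}
\Delta(v_n,u_n)&\le\rho_n\big(f(w_n,v_n)-f(w_n,u_n)\big)+\Delta(v_n,w_n)-\Delta(u_n,w_n),\\
\Delta(z,v_n)&\le\rho_n\big(f(u_n,z)-f(u_n,v_n)\big)+\Delta(z,w_n)-\Delta(v_n,w_n).
\end{aligned}$$
Their sum is
$$\Delta(z,v_n)\le\Delta(z,w_n)-(d_n-\rho_nB_n)+\rho_nf(u_n,z).$$
Finally, $d_n-\rho_nB_n\ge(1-\mu\rho_n/\rho_{n+1})d_n$ and $\rho_n/\rho_{n+1}\to1$. So any $\sigma\in(0,1-\mu)$ will do. □

**Theorem 4.1.** *Let Assumption 3.1 hold, and let $\{x_n\}$ be generated by Algorithm 3.1. Suppose that at least one of the following conditions holds:*

(H1) $\dfrac{\theta_n}{\gamma_n}\|Jx_n-Jx_{n-1}\|\to0$;

(H2) $s_n\to0$, *where $s_0=s_1=1$ and* $s_{n+1}=(1-\gamma_n)\big((1-\theta_n)s_n+\theta_ns_{n-1}\big)$.

*Then $\{x_n\}$ converges strongly to $\Pi_\Omega u$.*

*Proof.* By (A4) and demiclosedness, $\Omega$ is weakly sequentially closed. The function $h=\Delta(\cdot,u)$ is coercive and weakly lower semicontinuous, so it has a minimizer $x^*$ on $\Omega$. We show that $x_n\to x^*$, which also proves that the minimizer is unique. Put
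$$a_n=\Delta(x^*,x_n),\qquad b_n=\Delta(x^*,w_n).$$

*The basic inequality.* By (C3), we may decrease $\sigma$ so that $\sigma\le\eta_{n,j}<1$ for $0\le j\le m$ and all large $n$. By (A1), $f(u_n,x^*)\le0$. Apply (2.3) to Steps 1, 4, and 5, and (4.1) to Steps 2 and 3, always with $z=x^*$. Since $\Delta(x^*,D_jv_n)\le\Delta(x^*,v_n)$, we obtain for large $n$
$$b_n\le(1-\theta_n)a_n+\theta_na_{n-1} \tag{4.2}$$
and
$$\begin{aligned}
\Delta(x^*,v_n)&\le b_n-\sigma d_n,\\
\Delta(x^*,z_n)&\le\Delta(x^*,v_n)-\sigma\sum_{j=0}^m\Delta(z_n,D_jv_n),\\
a_{n+1}&\le(1-\gamma_n)\big(\Delta(x^*,z_n)-\Delta(x_{n+1},z_n)\big)+\gamma_n\big(h(x^*)-h(x_{n+1})\big).
\end{aligned}$$
With $r_n=d_n+\sum_{j=0}^m\Delta(z_n,D_jv_n)+\Delta(x_{n+1},z_n)$, the last three lines give
$$a_{n+1}\le(1-\gamma_n)(b_n-\sigma r_n)+\gamma_n\big(h(x^*)-h(x_{n+1})\big). \tag{4.3}$$
By (4.2) and (4.3), $a_{n+1}\le\max\{a_n,a_{n-1},h(x^*)\}$ for large $n$. Hence $\{a_n\}$ and $\{b_n\}$ are bounded, and so are $\{x_n\}$ and $\{w_n\}$ by Lemma 2.1(i).

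*Claim. For each $\delta>0$ and all sufficiently large $n$,*
$$a_{n+1}\le(1-\gamma_n)b_n+\gamma_n\delta. \tag{4.4}$$

Suppose that (4.4) fails along a subsequence. After refining it, we may assume that $w_n\rightharpoonup\hat x$. All limits in the proof of the claim are taken along this subsequence. On it, (4.3) gives
$$\frac{1-\gamma_n}{\gamma_n}\,\sigma r_n+h(x_{n+1})<h(x^*)-\delta. \tag{4.5}$$
Since $h\ge0$ and $\gamma_n\to0$, it follows that $r_n\to0$. Apply Lemma 2.1 to the terms of $r_n$ in turn. It shows that $u_n$, $v_n$, $z_n$, $D_jv_n$, and $x_{n+1}$ all differ from $w_n$ by sequences tending to zero in norm. In particular, they all converge weakly to $\hat x$.

Thus $\hat x\in C$, and $\hat x\in F(D_j)$ for each $j$ by demiclosedness. For $z\in C$, (4.1) and (2.1) give
$$\rho_nf(u_n,z)\ge\Delta(z,v_n)-\Delta(z,w_n)\ge-\|Jw_n-Jv_n\|\,\|w_n-z\|\to0 .$$
As $\inf_n\rho_n>0$, (A4) yields $f(\hat x,z)\ge0$. So $\hat x\in\Omega$. But (4.5) gives
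$$h(\hat x)\le\liminf h(x_{n+1})\le h(x^*)-\delta,$$
contrary to the choice of $x^*$. This proves the claim.

*Convergence.* Fix $\delta>0$. Under (H1), inequality (2.1) gives
$$b_n-a_n\le\theta_n\|Jx_n-Jx_{n-1}\|\,\|w_n-x^*\|\le\gamma_n\delta$$
for large $n$. Then (4.4) yields $a_{n+1}-2\delta\le(1-\gamma_n)(a_n-2\delta)$. Since $\sum_n\gamma_n=\infty$, we get $\limsup_na_n\le2\delta$.

Under (H2), take $N$ such that (4.2) and (4.4) hold for $n\ge N$. Since every $s_n$ is positive, there is $L>0$ with $a_n\le\delta+Ls_n$ for $n=N-1,N$. By (4.2), (4.4), and induction, this bound holds for all $n\ge N$. Hence $\limsup_na_n\le\delta$.

As $\delta$ is arbitrary, $a_n\to0$ under either condition, and Lemma 2.1(ii) gives $x_n\to x^*$. □

Condition (H1) is relation (3.5) of [14]. The next result gives conditions that can be arranged before the algorithm is run.

**Corollary 4.1.** *Under Assumption 3.1, the sequence generated by Algorithm 3.1 converges strongly to $\Pi_\Omega u$ in each of the following cases:*

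(a) *$J$ is Lipschitz on bounded sets, as in a Hilbert space with $p\ge2$;*

(b) *$\sum_n\min\{\gamma_n,\gamma_{n+1}\}=\infty$, as when $\{\gamma_n\}$ is nonincreasing;*

(c) *$\sum_n(1-\theta_{n+1})\gamma_n=\infty$, as when $\sup_n\theta_n<1$.*

*The same conclusion holds under Assumption 3.1 alone if $\|x_n-x_{n-1}\|$ is replaced by $\|Jx_n-Jx_{n-1}\|$ in (3.1).*

*Proof.* The boundedness of $\{x_n\}$ was obtained without (H1) or (H2). So in case (a), (H1) follows from (3.1) and (C2). The modified rule and (C2) also give (H1). This proves the last assertion, because the proof of Theorem 4.1 uses (3.1) only through $\theta_n\in[0,1]$.

In cases (b) and (c), we verify (H2). Let $M_n=\max\{s_{n-1},s_n\}$. Then $s_{n+1}\le(1-\gamma_n)M_n$, so $\{M_n\}$ is nonincreasing, and
$$s_{n+2}\le(1-\gamma_{n+1})\big(1-(1-\theta_{n+1})\gamma_n\big)M_n .$$
Hence $M_{n+2}\le(1-\kappa_n)M_n$, where $\kappa_n$ is the general term of the series in (b) or (c). That series diverges over the even or over the odd indices, so $M_n\to0$. □

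The choice $\gamma_n=1/(2n+1)$, used in all the experiments of [14], falls under (b).

## 5. A COUNTEREXAMPLE

Take $C=E$, $f=0$, $m=1$, $D_1=I$, and $\eta_{n,0}=\eta_{n,1}=\frac12$. These data satisfy the assumptions of [14], however the points in Remark 2.1 are read. Here $\Omega=E$ and $\Pi_\Omega u=u$. Moreover $z_n=v_n=u_n=w_n$, so
$$Jx_{n+1}=\gamma_nJu+(1-\gamma_n)\big((1-\theta_n)Jx_n+\theta_nJx_{n-1}\big). \tag{5.1}$$
If $x_0=x_1\ne u$, then $Jx_n-Ju=s_n(Jx_1-Ju)$. For this problem, (H2) is therefore necessary as well as sufficient. We now show that it can fail under the hypotheses of [14].

**Example 5.1.** Let $p=2$, and let $E$ be $\mathbb R^2$ with the $\ell_{4/3}$ norm. This space is $2$-uniformly convex and uniformly smooth. Its dual carries the $\ell_4$ norm, so
$$J^{-1}(1,t)=(1+t^4)^{-1/2}(1,t^3).$$
Bounding the norm by the $\ell_1$ norm, we get
$$\|J^{-1}(1,t)-(1,0)\|\le\tfrac12t^4+t^3\le2t^3,\qquad0\le t\le2. \tag{5.2}$$

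Choose $u=J^{-1}(1,-1)$, $x_0=x_1=J^{-1}(1,2)$, $\theta=3$, and $\varepsilon_n=\min\{\frac34,\frac{130}{n^3}\}$. For $n\ge1$, define
$$(\gamma_n,\theta_n,t_n)=\begin{cases}\Big(\dfrac1{n+1},\ 0,\ \dfrac2n\Big),&n\text{ odd},\\[3mm]\Big(\dfrac1{(n+1)^2},\ \dfrac{n-1}{n+2},\ \dfrac1n\Big),&n\text{ even}.\end{cases}$$
Conditions (C1)–(C3) hold.

We claim that (5.1) has the solution $Jx_n=(1,t_n)$ for $n\ge1$. This amounts to
$$1+t_{n+1}=(1-\gamma_n)\big((1-\theta_n)(1+t_n)+\theta_n(1+t_{n-1})\big),$$
where $t_0=2$. For odd $n$, the right-hand side is $\frac n{n+1}\cdot\frac{n+2}n=1+\frac1{n+1}$. For even $n$, it is
$$\frac{n(n+2)}{(n+1)^2}\left(\frac{3(n+1)}{n(n+2)}+\frac{n+1}{n+2}\right)=1+\frac2{n+1}.$$
This proves the claim.

It remains to check the second condition in (3.1), which is trivial for odd $n$. For $n=2$, we have $x_2-x_1=(3,-\frac{15}2)/\sqrt{17}$ and $\theta_2=\frac14$, so $\theta_2\|x_2-x_1\|<\frac34=\varepsilon_2$. For even $n\ge4$, (5.2) gives
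$$\|x_n-x_{n-1}\|\le\frac2{n^3}+\frac{16}{(n-1)^3}\le\varepsilon_n .$$

Thus $\{x_n\}$ is generated by Algorithm 3.1, and every hypothesis of [14, Theorem 4.1] holds. Nevertheless, by (5.2),
$$x_n\to(1,0)\ne\tfrac1{\sqrt2}(1,-1)=\Pi_\Omega u .$$

## 6. CONCLUSION

The convergence theorem of [14] fails as printed, because a small inertial displacement in $E$ need not be comparably small in $E^*$. With the assumptions on $f$ read as in Remark 2.1, it holds under (H1), which the original proof uses, and also under (H2), which covers all nonincreasing Halpern parameters. In both cases the proof consists of one inequality for minimizers, one weak compactness argument, and a scalar induction.
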